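\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\vp}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The inverse Mills ratio of a random matrix]{Dimension-free bounds on the inverse Mills ratio of a Gaussian random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Inverse Mills ratio, Gaussian $\beta$-ensembles, smallest eigenvalue, zeros of entire functions, complex Langevin method, rational interpolation}

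\subjclass[2020]{Primary 30A10, 30C15, 60B20; secondary 33B20, 41A21, 60E15}

\begin{abstract}
Let $R_n$ be the ratio of the density to the tail function of the smallest eigenvalue in the Gaussian $\beta$-ensemble of size $n$, so that $R_1$ is the inverse Mills ratio. For all $n$ and all $\beta>0$, neither the density nor the tail function vanishes in the half-plane $\Re z\ge0$, and there $|R_n(z)|/|nz+R_n(0)|$ lies between two positive absolute constants. For $\beta=2$ the best upper constant is $1$ for every $n$. For no $\beta$ is a wider sector zero-free for all $n$. Exact bounds on the derivatives of $R_n$ follow. Also, in this half-plane $R_1$ agrees with a rational function of degree $k$ at most $2k+1$ times. The main tool is a rigorous discrete form of the complex Langevin method.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction, summary, and discussion}\label{intro}

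For a natural $n$ and a real $\beta>0$, the Gaussian $\beta$-ensemble is the random vector $\la=(\la_1,\dots,\la_n)$ with density proportional to
\[
|\Delta(\la)|^\beta e^{-|\la|^2/2},\qquad\text{where}\quad\Delta(\la):=\prod_{j<k}(\la_j-\la_k).
\]
For $\beta=1,2,4$ this is the spectrum of a real, complex, or quaternion self-adjoint Gaussian matrix. We define its inverse Mills ratio as
\[
R_n:=\frac{\varphi_n}{\Psi_n},\qquad\text{where}\quad\Psi_n(x):=\mathsf P\big(\min_j\la_j>x\big),\quad\varphi_n:=-\Psi_n'.
\]
A shift of the variables extends $\Psi_n$ to an entire function:
\begin{equation}\label{eq:U}
\Psi_n(z)=c_ne^{-nz^2/2}U_n(z),\qquad U_n(z):=\int_{(0,\infty)^n}|\Delta(t)|^\beta e^{-z\sum t_j-|t|^2/2}\dd t,
\end{equation}
with a constant $c_n>0$. Throughout, $x:=\Re z$, $y:=\Im z$, and
\[
H_+:=\{z\in\C\colon x\ge0\},\qquad a:=1+\frac{\beta(n-1)}2,\qquad S_n(z):=\frac{R_n(z)}{nz+R_n(0)}.
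\]

The function $R_1$ is the usual inverse Mills ratio. Pinelis \cite{pinelis} proved that $\Psi_1$ does not vanish on $H_+$ and that $0.686\ldots\le|S_1|\le1$ there, with both constants exact. How much of this remains true when the normal random variable is replaced by a Gaussian matrix?

\begin{theorem}\label{th}
Let $n\ge1$ and $\beta>0$.
\begin{enumerate}[(I)]
\item Neither $\Psi_n$ nor $\varphi_n$ has a zero in $H_+$.
\item For all $z\in H_+$,
\begin{equation}\label{eq:m}
\Re R_n(z)\ge nx,\qquad|R_n(z)-nz|\le\frac n2\big(\sqrt{x^2+4a}-x\big),
\end{equation}
and
\begin{equation}\label{eq:S}
\tfrac16\le|S_n(z)|\le\sqrt5.
\end{equation}
\item If $\beta=2$, then
\[
\tfrac1{\sqrt5}\le|S_n(z)|<1\quad\text{for all }z\in H_+\setminus\{0\}.
\]
The constant $1$ is exact for every $n$, since it is both the value of $S_n$ at $0$ and its limit at infinity in $H_+$.
\end{enumerate}
\end{theorem}

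For $n=1$ and real $z$, the second bound in \eqref{eq:m} is Birnbaum's inequality \cite{birnbaum}.

Parts (I) and (II) rest on the next lemma, by which negative powers of characteristic polynomials, although complex, act like positive weights. Let $\mathcal F$ be the set of symmetric functions of $w=(w_1,\dots,w_n)$ that are polynomials in finitely many of the expressions $1/(c+w_j)$ with $\Re c>0$. Put $\one:=(1,\dots,1)$.

\begin{lemma}\label{lem}
Let $n\ge1$ and $\beta>0$. Let $\Re z_s>0$ and $\alpha_s>0$ for $s=1,\dots,d$. With principal powers, put
\[
\rho(w):=\prod_{j=1}^n\prod_{s=1}^d(z_s+w_j)^{-\alpha_s},\qquad\Lambda(F):=\E F(i\la)\rho(i\la).
\]
\begin{enumerate}[(i)]
\item $\Lambda(1)\ne0$.
\item There is an exchangeable random vector $V$ in $(H_+\cup\{\infty\})^n$ such that $\Lambda(F)=\Lambda(1)\E F(V)$ for all $F\in\mathcal F$.
\item If $d=1$, then $V$ can be chosen so that also
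\[
\alpha_1\E|z_1+V_1|^{-2}+(\Re z_1)\E|z_1+V_1|^{-1}\le1.
\]
\item $|\E\rho(t\one+i\la)|$ is nonincreasing in $t\ge0$.
\end{enumerate}
\end{lemma}

The proofs are in Section~\ref{proofs}.

The idea of representing a complex weight by a diffusion in complex space is the complex Langevin method of Parisi \cite{parisi} and Klauder \cite{klauder}. It is known to fail for some weights; the role of confinement to a strip is examined in \cite{AGS}. Here we use it to prove non-vanishing. The diffusion is replaced by a Markov chain that preserves a class of bounded holomorphic functions. The singular repulsion between eigenvalues is produced by the classical motion of the zeros of a polynomial under the heat flow (cf.\ \cite{debruijn}).

For $n=1$ there is room to spare in part (I), since the arguments of the zeros of $\Psi_1$ tend to $\pm3\pi/4$ \cite{FCC}. The room disappears as $n$ grows.

\begin{proposition}\label{prop}
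Fix $\beta>0$ and let $n\to\infty$.
\begin{enumerate}[(i)]
\item There are zeros $z_n$ of $\Psi_n$ with $z_n/\sqrt n\to i\sqrt{6\beta}$. Thus no sector $|\arg z|<\pi/2+\vp$ with $\vp>0$ is zero-free for all $n$.
\item If $\beta=2$, then $\inf_{H_+}|S_n|\to4\sqrt{23}/27=0.710\ldots$.
\end{enumerate}
\end{proposition}

\begin{remark}
The constants $1/6$, $\sqrt5$, and $1/\sqrt5$ are not claimed to be optimal. We do not know whether the bound $|S_n|\le1$ holds for all $\beta$, or whether the lower bound $0.686\ldots$ of \cite{pinelis} holds for all $n$.
\end{remark}

The closest earlier work for $n>1$ known to us concerns $\beta=2$. In that case $z^{n^2}U_n(z)$ is, up to a constant factor, the partition function of the quartic complex matrix model with coupling $n/z^2$. Using Rivasseau's loop vertex expansion \cite{rivasseau}, Gurau and Krajewski \cite{GK} showed that its logarithm is analytic in a cardioid, which in our variable is the half-plane $x>2\sqrt n$. Theorem~1 of \cite{sazonov} asserts the same for $|\arg z|<3\pi/4$. That assertion is incompatible with Proposition~\ref{prop}(i), where the zeros approach the critical coupling $-1/12$, and we do not use it. Large-$n$ asymptotics for related complex quartic weights are given in \cite{barhoumi,BGM}. For general $\beta$, the large-$n$ behavior of $\Psi_n$ on the real line was found by Dean and Majumdar \cite{DM}.

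Theorem~\ref{th} also controls the derivatives of $R_n$.

\begin{corollary}\label{cor:ders}
Let $n\ge1$, $\beta>0$, and $x>0$. Then
\begin{equation}\label{eq:nu}
R_n(z)=nz+\int_\R\frac{\nu(\mathrm dt)}{z-it},
\end{equation}
where $\nu(\mathrm dt):=\pi^{-1}\Re R_n(it)\dd t$ is a positive measure of mass $na$. For every integer $k\ge0$,
\[
\Big|\frac{\mathrm d^k}{\mathrm dz^k}\big(R_n(z)-nz\big)\Big|<\frac{na\,k!}{x^{k+1}},
\]
and the constant $na\,k!$ cannot be decreased.
\end{corollary}

For $n=1$, $\nu$ is the known weight of associated Hermite polynomials \cite{AW}. In that case, for $k\ge2$ and $x\ge1$, the bound above is smaller than that of \cite[Corollary~1.6]{pinelis} by a factor exceeding $x^2$.

Finally, the matrix case says something about the scalar function $R_1$ itself: it meets rational functions no more often than a count of parameters forces it to.

\begin{corollary}\label{cor:rat}
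Let $k\ge0$ and $l\ge\max(k-1,0)$ be integers. Let $p$ and $q$ be complex polynomials, not both zero, with $\deg p\le l$ and $\deg q\le k$. Then $pR_1+q$ has at most $k+l+1$ zeros in $H_+$, counted with multiplicity. This statement becomes false if $H_+$ is replaced by any half-plane $x>-\vp$ with $\vp>0$.
\end{corollary}

The bound is exact, because any $k+l+1$ zeros can be prescribed by linear algebra. With $l=k$ we get the statement in the abstract. With $(k,l)=(1,0)$ we see that $S_1$ takes each complex value at most twice in $H_+$; on the real half-line this follows from \cite[Proposition~1.4]{pinelis}.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{lem}]
Take any $\delta$ with $0<\delta<\min_s\Re z_s$, and let $D:=\{\zeta\in\C\colon\Re\zeta>-\delta\}$. The function
\[
b(\zeta):=\sum_s\frac{\alpha_s}{z_s+\zeta}
\]
is bounded on $D$ and has positive real part there. Let $\mathcal A$ be the space of bounded symmetric holomorphic functions on $D^n$, with the supremum norm. For a symmetric holomorphic $F$ on $D^n$, put
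\begin{equation}\label{eq:L}
LF:=-\sum_j\partial_j^2F-\beta\sum_{j<k}\frac{\partial_jF-\partial_kF}{w_j-w_k}+\sum_j\big(b(w_j)-w_j\big)\partial_jF.
\end{equation}
By symmetry, each quotient here is holomorphic and equals $\frac12(\partial_j-\partial_k)^2F$ where $w_j=w_k$. With $\omega(\la):=|\Delta(\la)|^\beta e^{-|\la|^2/2}\rho(i\la)$, one has
\[
\omega(\la)\,(LF)(i\la)=\operatorname{div}_\la\big(\omega(\la)\nabla_\la[F(i\la)]\big).
\]
Since $\beta>0$, the gradient of $\omega$ is integrable. Hence
\begin{equation}\label{eq:parts}
\Lambda(LF)=0
\end{equation}
if the first and second derivatives of $F$ are bounded on $i\R^n$, and in particular if $F\in\mathcal A$.

\smallskip
\textbf{Step 1: if $h\in\mathcal A$ and $Lh=0$, then $h$ is constant.}
Fix $B>\sup_D|b|$ and let $K:=\{\zeta\colon-\delta/2\le\Re\zeta\le B\}$. Then $\Re(b(\zeta)-\zeta)$ is positive on the left edge of $K$ and negative on the right edge.

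Suppose that $G$ is symmetric and holomorphic on $D^n$, and that $\Re G$ attains its maximum over $K^n$ at $w$. Moving $w$ in imaginary directions shows that the numbers $g_j:=\partial_jG(w)$ are real and that $\Re(\sum v_j\partial_j)^2G(w)\ge0$ for all $v\in\R^n$. Moving it in real directions shows that $g_j\le0$ if $w_j$ is on the left edge, $g_j\ge0$ if $w_j$ is on the right edge, and $g_j=0$ otherwise. In particular, $(g_j-g_k)\Re(w_j-w_k)\ge0$. So every summand of $LG(w)$ in \eqref{eq:L}, taken with its sign, has nonpositive real part. In the last sum, this real part is negative whenever $g_j\ne0$. Thus
\begin{equation}\label{eq:max}
\Re LG(w)\le0,\quad\text{with equality only if }\nabla G(w)=0.
\end{equation}

Let $Q(w):=\sum w_j^2$. As $w\to\infty$ in $K^n$, we have $\Re Q\to-\infty$ and
\[
\Re LQ=-2na+2\Re\sum_jw_j\big(b(w_j)-w_j\big)\to+\infty.
\]
For each $\eta>0$, the function $\Re(h+\eta Q)$ therefore has a maximizer in $K^n$. By \eqref{eq:max}, the maximizer lies in the compact set $K^n\cap\{\Re LQ\le0\}$. Letting $\eta\downarrow0$, we obtain a maximizer $w^*$ of $\Re h$ over $K^n$. By \eqref{eq:max} again, $\nabla h(w^*)=0$.

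Consider $\psi(\zeta):=h(w^*-\zeta\Re w^*)$ on the strip $0\le\Re\zeta\le1$. Its real part is maximal at $0$, and $\psi'(0)=0$. By Hopf's boundary point lemma, $\psi$ is constant. So the maximum of $\Re h$ is also attained at the interior point $i\Im w^*$ of $K^n$, and $h$ is constant.

\smallskip
\textbf{Step 2: a Markov chain.}
Let $0<\vp<1/2$. One transition from a point $w\in D^n$ consists of three successive moves:
\begin{enumerate}[(a)]
\item replace each $w_j$ by $w_j+\vp(b(w_j)-w_j)$;
\item add $\pm i\sqrt{2\vp}$ to each coordinate, with independent fair signs;
\item form $p(\zeta):=\prod_j(\zeta-w_j)$ and replace the coordinates by the zeros of $p+\frac{\beta\vp}2p''$, listed in uniformly random order.
\end{enumerate}
Move (c) is the composition of the two operations $p\mapsto p+\tau p'$ with $\tau=\pm i\sqrt{\beta\vp/2}$. The zeros of $p+\tau p'$ are the eigenvalues of $\operatorname{diag}(w)-\tau\one\one^{\mathsf T}$. For imaginary $\tau$, the Hermitian part of this matrix is $\operatorname{diag}(\Re w)$. Unitary triangularization now shows that
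\begin{equation}\label{eq:ds}
\text{move (c) multiplies the vector $\Re w$ by a doubly stochastic matrix}
\end{equation}
(which depends on $w$). Since $\Re b>0$, all three moves preserve both $D^n$ and $H_+^n$.

Let $T_\vp F(w)$ be the expected value of $F$ after one transition from $w$. Each $F\in\mathcal A$ is a holomorphic function of the coefficients of $p$: it is continuous in them and holomorphic where the zeros are simple, so Riemann's extension theorem applies. Hence $T_\vp$ maps $\mathcal A$ into itself, and $\|T_\vp F\|\le\|F\|$.

We claim that, for $F\in\mathcal A$ and $\la\in\R^n$ with distinct coordinates,
\begin{equation}\label{eq:taylor}
|(T_\vp F-F-\vp LF)(i\la)|\le C\vp^2(1+|\la|)^2\|F\|,
\end{equation}
where $C$ does not depend on $F$, $\vp$, or $\la$. To see this, let $\vp$ be complex. For any $\tau\in\C$, each zero of $p+\tau p'=p\cdot\big(1+\tau\sum_j(\zeta-w_j)^{-1}\big)$ is within $n|\tau|$ of some $w_j$. So there is a constant $c>0$ such that the three moves started at $i\la$ stay in $D^n$ whenever $|\vp|<c/(1+|\la|)$. For such $\vp$, the expression $T_\vp F(i\la)$ is an even holomorphic function of $\sqrt\vp$. It is thus holomorphic in $\vp$, and it is bounded by $\|F\|$.

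Its derivative at $\vp=0$ is $LF(i\la)$. Indeed, moves (a) and (b) give the last and the first sum in \eqref{eq:L}. Move (c) gives the middle sum, because it displaces $w_j$, to first order, by
\[
-\frac{\beta\vp}2\,\frac{p''(w_j)}{p'(w_j)}=-\beta\vp\sum_{k\ne j}\frac1{w_j-w_k}.
\]
Cauchy's estimates now give \eqref{eq:taylor} if $\vp(1+|\la|)\le c/2$. They also give $|LF(i\la)|\le(1+|\la|)\|F\|/c$, which implies \eqref{eq:taylor} for the remaining $\vp\in(0,1/2)$.

\smallskip
\textbf{Step 3: parts (i) and (ii).}
Let $N:=\lceil\vp^{-3/2}\rceil$. Start the chain at $0$, and let $P_\vp$ be the average of its distributions at times $0,\dots,N-1$. These measures are exchangeable and do not depend on $\delta$. Fix a sequence $\vp\downarrow0$ along which $P_\vp$ converges weakly on the compact space $(H_+\cup\{\infty\})^n$, and let $V$ have the limit distribution.

For $F\in\mathcal A$, put $F_\vp:=N^{-1}\sum_{l=0}^{N-1}T_\vp^lF$, so that $F_\vp(0)=\int F\dd P_\vp$. By Montel's theorem, along a subsequence $F_\vp$ converges locally uniformly to some $h\in\mathcal A$. Since $\|T_\vp F_\vp-F_\vp\|\le2\|F\|/N=o(\vp)$, inequality \eqref{eq:taylor} shows that $Lh=0$ on $i\R^n$, and hence on $D^n$. By Step~1, $h$ is constant. Next, \eqref{eq:parts} and \eqref{eq:taylor} give $\Lambda(F_\vp)-\Lambda(F)=O(N\vp^2)\to0$. By dominated convergence, along the subsequence,
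\begin{equation}\label{eq:rep}
\Lambda(F)=\Lambda(1)\,\lim\int F\dd P_\vp.
\end{equation}
The functions $F=\rho^{-1}\prod_j\big(1+\eta(w_j+\delta)\big)^{-\sum\alpha_s}$ with $\eta>0$ belong to $\mathcal A$, and for them $\Lambda(F)\to1$ as $\eta\downarrow0$. So \eqref{eq:rep} forces $\Lambda(1)\ne0$, which is (i). Any $F\in\mathcal F$ is continuous on $(H_+\cup\{\infty\})^n$ and belongs to $\mathcal A$ if $\delta$ is small enough. So \eqref{eq:rep} also yields (ii).

\smallskip
\textbf{Step 4: parts (iii) and (iv).}
Let $d=1$. Write $x_1:=\Re z_1$, $W_j:=z_1+w_j$, and $X_j:=\Re W_j$. By induction, $x_1\le X_j\le x_1+\alpha_1/x_1$ along the chain. Move (a) multiplies $X_j$ by $1+\vp\kappa_j$, where
\[
\kappa_j:=\frac{\alpha_1}{|W_j|^2}+\frac{x_1}{X_j}-1
\]
is bounded uniformly in $\vp$. The sum $\sum_j\log X_j$ is unchanged by move (b). It is not decreased by move (c), by \eqref{eq:ds} and concavity. As this sum stays bounded, adding its increments over $N$ transitions gives
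\[
\int\sum_j\kappa_j\dd P_\vp\le O\Big(\frac1{N\vp}+\vp\Big)\to0.
\]
Since $X_j\le|W_j|$, part (iii) follows.

Finally, apply (i) and (ii) with $z_s+t$ in place of $z_s$. With the corresponding vector $V$, the logarithmic derivative of $\E\rho(t\one+i\la)$ in $t$ equals $-n\E b(t+V_1)$. Its real part is nonpositive, which proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
\textbf{(I), (II).}
We first write $U_n$ as a negative moment of a characteristic polynomial; identities of this kind are well known, see e.g.\ \cite{desrosiers}. Let $\mathcal E$ be the Dunkl kernel of type $A_{n-1}$ with multiplicity $\beta/2$. For $t,\la\in\R^n$ one has $|\mathcal E(-t,i\la)|\le1$. By \cite[Lemma~3.1 and Theorem~5.2]{rosler}, for $x>0$,
\[
\int_{(0,\infty)^n}e^{-z\sum t_j}\,\mathcal E(-t,i\la)\,|\Delta(t)|^\beta\dd t=C_n\prod_j(z+i\la_j)^{-a},
\]
with a constant $C_n>0$. The Dunkl transform fixes the Gaussian \cite{dunkl}; that is, $\E\mathcal E(-t,i\la)=e^{-|t|^2/2}$. So, by Fubini's theorem,
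\begin{equation}\label{eq:dual}
U_n(z)=C_n\E\prod_j(z+i\la_j)^{-a}\quad\text{for }x>0.
\end{equation}
Apply Lemma~\ref{lem} with $d=1$, $z_1=z$, and $\alpha_1=a$. By parts (i) and (iv), $|U_n(x+iy)|$ is positive and nonincreasing in $x>0$. It is therefore positive at $x=0$ too, and $\Psi_n$ has no zeros in $H_+$.

Let $x>0$ and $W_j:=z+V_j$. By \eqref{eq:U}, \eqref{eq:dual}, and part (ii) of the lemma,
\[
m(z):=R_n(z)-nz=-\frac{U_n'(z)}{U_n(z)}=na\E\frac1{W_1}.
\]
Hence $\Re m\ge0$. By part (iii) and the Cauchy--Schwarz inequality, $M:=|m(z)|/n$ satisfies $M^2+xM\le a$. This proves \eqref{eq:m}, the case $x=0$ following by continuity.

Next we bound $\Re R_n$ from below. For $x>0$, put
\[
\zeta:=\frac z{\sqrt a},\qquad\mu:=\frac{m(z)}{n\sqrt a},\qquad\xi_j:=\frac{\sqrt a}{W_j+\sqrt a},\qquad g:=\E\xi_1.
\]
For $F(w):=\sum_j\log(z+\sqrt a+w_j)$, direct calculation shows that $LF\in\mathcal F$ and
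\[
LF(V)=\frac1a\sum_j\xi_j^2+\frac\beta a\sum_{j<k}\xi_j\xi_k-\sum_j\Big(1-\frac{\sqrt a}{W_j}-\zeta\xi_j\Big).
\]
By \eqref{eq:parts} and part (ii) of the lemma, $\E LF(V)=0$. That is,
\begin{equation}\label{eq:loop}
1-\mu-\zeta g=\frac1a\E\xi_1^2+\Big(1-\frac1a\Big)\E\xi_1\xi_2,
\end{equation}
where the last term is absent if $n=1$. With $\sigma:=a|W_1|^{-2}$, we have $|\xi_1|^2\le\sigma/(1+\sigma)\le(1+\sigma)/4$. So $\E|\xi_1|^2\le1/2$ by part (iii). Hence, for each $k$,
\[
\Re\E\xi_1\xi_k=\E|\xi_1|^2-\tfrac12\E|\xi_1-\overline{\xi_k}|^2\le\tfrac12-2(\Im g)^2.
\]
Taking real parts in \eqref{eq:loop} and using $\Re g\le1$, we get
\begin{equation}\label{eq:low}
\frac{\Re R_n(z)}{n\sqrt a}=\Re(\zeta+\mu)\ge\frac12+2(\Im g)^2+\Im\zeta\,\Im g\ge\frac12-\frac{(\Im\zeta)^2}8.
\end{equation}
By continuity, the resulting bound holds on all of $H_+$.

By \eqref{eq:m} and \eqref{eq:low}, $|\mu|\le1$ and $\frac12\le R_n(0)/(n\sqrt a)\le1$. Thus, for real $t$,
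\[
\frac{\max\big(\frac12-\frac{t^2}8,\,|t|-1\big)}{\sqrt{t^2+1}}\le|S_n(i\sqrt a\,t)|\le\frac{|t|+1}{\sqrt{t^2+1/4}}\le\sqrt5.
\]
The left side exceeds $1/6$: use the first entry of the maximum for $|t|\le1.3$ and the second for $|t|\ge1.3$. In particular, $R_n\ne0$ on the imaginary axis. Since also $\Re R_n>0$ for $x>0$, the function $\varphi_n$ has no zeros in $H_+$. Because $m$ is bounded, $S_n\to1$ at infinity in $H_+$. As in \cite{pinelis}, the maximum modulus principle for $S_n$ and $1/S_n$ now gives \eqref{eq:S}.

\smallskip
\textbf{(III).}
Let $\beta=2$, and first let $z$ be real. Let $\pi_k$ be the monic orthogonal polynomials for the weight $|s|e^{-zs^2-s^4/2}$ on $\R$, with squared norms $h_k$. Then $s\pi_k=\pi_{k+1}+u_k\pi_{k-1}$, where $u_0:=0$ and $u_k:=h_k/h_{k-1}>0$ for $k\ge1$. Integrating the $s$-derivative of $\pi_k\pi_{k-1}$ times the weight gives Freud's equation \cite{freud}:
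\begin{equation}\label{eq:freud}
u_k(z+u_{k-1}+u_k+u_{k+1})=\gamma_k:=\lceil k/2\rceil,\qquad k\ge1.
\end{equation}
Differentiation in $z$ gives $h_k'=-(u_k+u_{k+1})h_k$, whence $u_k'=u_k(u_{k-1}-u_{k+1})$. The substitution $t=s^2$ and Heine's formula give $U_n=n!\prod_{j=0}^{n-1}h_{2j}$.

Put $u:=u_{2n-1}$, $v:=u_{2n}$, and $f:=z+u+v$. Then
\begin{equation}\label{eq:ids}
R_n=nz+\sum_{k=1}^{2n-1}u_k,\qquad R_n'=n-uv,\qquad R_n=fR_n'.
\end{equation}
The first identity is now clear, and the second follows by telescoping. For the third, \eqref{eq:freud} gives $u'=R_n'-uf$ and $v'=vf-R_n'$. So $f'=1+(v-u)f$ and $R_n''=(u-v)R_n'$, and hence $R_n-fR_n'$ is constant. The constant is $0$, as is seen by letting $z\to+\infty$ and using $0<u_k<\gamma_k/z$.

We extend the $u_k$ to the half-plane $x>0$ by an iteration of the kind used for real $z$ by Lew and Quarles \cite{LQ}. For $\Re\zeta>0$, let
\[
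G_k(\zeta):=\frac{2\gamma_k}{\zeta+\sqrt{\zeta^2+4\gamma_k}}.
\]
Then $\Re G_k>0$ and $\gamma_k/G_k-G_k=\zeta$. The real part of this equation shows that $|G_k|^2<\gamma_k$. Its imaginary part then shows that $0\le-\Im G_k\le\frac12\Im\zeta$ if $\Im\zeta\ge0$. Define
\[
u_k^{(0)}:=0,\qquad u_0^{(l)}:=0,\qquad u_k^{(l+1)}:=G_k\big(z+u_{k-1}^{(l)}+u_{k+1}^{(l)}\big)\quad(k\ge1).
\]
By induction, these functions are holomorphic for $x>0$, bounded by $\sqrt{\gamma_k}$, and satisfy
\begin{equation}\label{eq:box}
\Re u_k^{(l)}\ge0,\qquad-y/2\le\Im u_k^{(l)}\le0\quad\text{if }y\ge0.
\end{equation}
For real $z>0$, let $e_k:=\limsup_l|u_k^{(l)}-u_k|$. Since $|G_k'|\le\frac12$ on $(0,\infty)$, equation \eqref{eq:freud} gives $e_k\le\frac12(e_{k-1}+e_{k+1})$. So $(e_k)_{k\ge0}$ is a convex sequence with $0\le e_k\le\sqrt k$, and it must vanish. By Vitali's theorem, $u_k^{(l)}$ converges for $x>0$ to a holomorphic extension of $u_k$. The extensions satisfy \eqref{eq:freud}, \eqref{eq:ids}, and \eqref{eq:box}.

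Let $x>0$ and, by conjugation symmetry, $y\ge0$. Divide \eqref{eq:freud} by $u_k$ and take real parts, for $k=2n-1$ and $k=2n$. This shows that $\Re u$ and $\Re v$ are positive, and that
\[
|u|^2\le\frac{n\Re u}{\Re(u+v)},\qquad|v|^2\le\frac{n\Re v}{\Re(u+v)}.
\]
Hence $|u|^2+|v|^2\le n$, and so
\begin{equation}\label{eq:lip}
|R_n'-n|=|uv|\le n/2.
\end{equation}
By \eqref{eq:box}, $\Im(uv)\le0$ and $\Im f\ge0$. Therefore, by \eqref{eq:ids} and \eqref{eq:lip},
\[
\partial_y\Re R_n=\Im(uv)\le0,\qquad\partial_y\Im R_n\ge\frac n2,\qquad\partial_y\log|R_n|=\frac{\Im f}{|f|^2}\ge0.
\]
Together with \eqref{eq:ids} and \eqref{eq:box}, this gives
\[
0\le\Re R_n(z)\le R_n(x)\le nx+R_n(0),\qquad\frac{ny}2\le\Im R_n(z)\le ny,\qquad|R_n(z)|\ge R_n(x).
\]
These inequalities extend to $x=0$ by continuity, and they show that $|S_n|\le1$.

For $x>0$ the inequality $|S_n|\le1$ is strict, because $R_n'<n$ on the real axis. For $x=0$ and $y>0$, equality would make the nonincreasing real-analytic function $t\mapsto\Re R_n(it)$ constant on $[0,y]$, and hence on $\R$. The bounded harmonic function $\Re m$ would then be constant on $H_+$. This is impossible, since $m(0)>0$ and $m(+\infty)=0$.

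Finally, $R_n(0)^2+n^2y^2\le|R_n(iy)|^2+4|R_n(iy)|^2$. So $|1/S_n|\le\sqrt5$ on the imaginary axis, and hence on $H_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $\ell_n:=\sqrt{\beta n/2}$. We use the following known large deviation result. For real $\zeta>0$, the finite limit
\[
J(\zeta):=-\lim_n\frac{\log\Psi_n(\ell_n\zeta)}{n\ell_n^2}
\]
exists, and, with $s:=(\sqrt{\zeta^2+12}-\zeta)/6$,
\begin{equation}\label{eq:J}
J'(\zeta)=\zeta+s+s^3=\frac{36\zeta-\zeta^3+(\zeta^2+12)^{3/2}}{54}.
\end{equation}
The limit is a constrained equilibrium energy (cf.\ \cite{BG}), evaluated in \cite{DM}. In our normalization the equilibrium measure, shifted by $-\zeta$, has density $\frac1{2\pi}(t+\zeta+2s)\sqrt{(4s-t)/t}$ on $(0,4s)$ and mean $s+s^3$.

\textbf{(i)} Let $\Omega$ be a domain containing $\{\Re\zeta>0\}$ on which $\Psi_n(\ell_n\zeta)$ has no zeros for infinitely many $n$. For those $n$, the functions $(n\ell_n^2)^{-1}\log|\Psi_n(\ell_n\zeta)|$ are harmonic on $\Omega$. They converge at $\zeta=1$. They are at most $(\Im\zeta)^2/2$, because $|\Psi_n(z)|\le e^{ny^2/2}\Psi_n(x)$ by \eqref{eq:U}. By Harnack's inequality, a subsequence converges locally uniformly on $\Omega$, together with its derivatives. Along it, the functions
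\[
f_n(\zeta):=\frac{R_n(\ell_n\zeta)}{n\ell_n}
\]
converge to a holomorphic function on $\Omega$ that equals $J'$ on $(0,\infty)$. By \eqref{eq:J}, $J'$ has a branch point at $i\sqrt{12}$, so this point is not in $\Omega$. In view of Theorem~\ref{th}(I), every disc centered at $i\sqrt{12}$ must therefore contain a zero of $\Psi_n(\ell_n\zeta)$ for all large $n$.

\textbf{(ii)} The same argument with $\Omega=\{\Re\zeta>0\}$, applied to arbitrary subsequences, shows that $f_n\to J'$ on this half-plane. For $\beta=2$, \eqref{eq:lip} and \eqref{eq:m} give $|f_n'|\le3/2$ and $|f_n(\zeta)-\zeta|\le1$ on $H_+$. So $S_n(\ell_n\zeta)$ converges uniformly on $H_+$ to $S_\infty(\zeta):=J'(\zeta)/(\zeta+J'(0))$. By the minimum modulus principle, it remains to minimize $|S_\infty(it)|$ over $t\ge0$. For $t^2\le12$, \eqref{eq:J} gives
\[
|S_\infty(it)|^2=\frac{(t^2+4)^2}{27t^2+16}.
\]
The minimum of this expression is $368/729$, attained at $t^2=76/27$. For $t^2\ge12$, the number $s$ is imaginary and $|s|\le\min(1,t/6)$. So $|J'(it)|\ge5t/6$, and $|S_\infty(it)|^2\ge\frac{25}{36}\cdot\frac{12}{13}>\frac{368}{729}$.
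\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ders}]
By \eqref{eq:m}, the function $m(z)=R_n(z)-nz$ has nonnegative real part on $H_+$. Differentiating \eqref{eq:dual} and using dominated convergence, we see that $xm(x)\to na$ as $x\to+\infty$. Nevanlinna's representation theorem now gives \eqref{eq:nu} with a positive measure $\nu$ of mass $na$. Since $m$ is continuous on $H_+$, Stieltjes inversion gives the stated density. Thus
\[
m^{(k)}(z)=(-1)^kk!\int_\R\frac{\nu(\mathrm dt)}{(z-it)^{k+1}}.
\]
The bound follows because $|z-it|>x$ for $t\ne y$. It is exact because $x^{k+1}|m^{(k)}(x)|\to na\,k!$ as $x\to+\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rat}]
The Mills ratio $r:=1/R_1=U_1$ is entire, and $r(z)=\E(z+iZ)^{-1}$ for $x>0$, where $Z$ is standard normal. Let $d:=k+l+2$. Let $c_j$ be the divided difference of $z^jr(z)$ at nodes $z_1,\dots,z_d$, repetitions allowed. Then
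\[
\mathcal D(z_1,\dots,z_d):=\det(c_{j+j'})_{j,j'=0}^k
\]
is an entire function of the nodes.

Suppose first that all $\Re z_s>0$. For $j\le2k$, the functions $z^j/(z+iZ)$ and $(-iZ)^j/(z+iZ)$ differ by a polynomial in $z$ of degree at most $2k-1\le d-2$. The divided difference annihilates such polynomials, so
\[
c_j=(-1)^{d-1}\E\frac{(-iZ)^j}{\prod_s(z_s+iZ)}.
\]
By Heine's formula, $\mathcal D$ is a nonzero constant multiple of $\Lambda(1)$ in Lemma~\ref{lem}, with $n=k+1$, $\beta=2$, and all $\alpha_s=1$. Now let the nodes be anywhere in $H_+$. By parts (i) and (iv) of the lemma, $|\mathcal D(z_1+t,\dots,z_d+t)|$ is positive and nonincreasing in $t>0$. Hence $\mathcal D\ne0$ on $H_+^d$.

Suppose that $pR_1+q$ has $d$ zeros in $H_+$, and take them as the nodes. For $0\le j\le k$, the divided difference of $z^j(p+qr)$ vanishes. So does that of $z^jp$, whose degree is at most $d-2$. Writing $q=\sum q_{j'}z^{j'}$, we get $\sum_{j'}c_{j+j'}q_{j'}=0$ for all these $j$. Thus $q=0$. Then $p$ has $d>l$ zeros, so $p=0$, a contradiction.

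It remains to show that the half-plane cannot be enlarged. From $r'=zr-1$ it follows that $w:=e^{-z^2/4}r^{(j)}$ is a nonzero solution of $w''=(z^2/4+j+1/2)w$. Put $\tau_j:=i\sqrt{4j+2}$ and $z=\tau_j+\eta_j\zeta$, where $\eta_j^3=2/\tau_j$. The equation becomes
\[
w_{\zeta\zeta}=(\zeta+\eta_j^4\zeta^2/4)w.
\]
Normalize $w$ so that $|w|+|w_\zeta|=1$ at $\zeta=0$, and let $j\to\infty$. A subsequence converges locally uniformly to a nonzero solution of Airy's equation, and every such solution has zeros. By Hurwitz's theorem, for each $\vp>0$ some $r^{(j)}$ with $j\ge1$ has a zero $z_0$ with $\Re z_0>-\vp$. Let $q:=1$, and let $-p$ be the Taylor polynomial of $r$ at $z_0$ of order $l:=j-1$. Then $p+r$ has a zero of multiplicity at least $l+2$ at $z_0$. For small $\vp$ we have $r(z_0)\ne0$, because the zeros of $\Psi_1$ lie outside $H_+$ and their arguments tend to $\pm3\pi/4$. So $pR_1+q$ has at least $l+2$ zeros in the half-plane $x>-\vp$, which violates the bound with $k=0$.
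\end{proof}

\end{document}
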